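# What one Bundle Neural Network can approximate on all graphs: a mean-square characterization by random-walk sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The universality theorem for message diffusion lets the network grow with the graphs it must handle. We determine what a *single* Bundle Neural Network (BuNN) can approximate on an arbitrary, possibly infinite, family of connected graphs. In our setting, features lie in a compact set, layers have node-wise MLPs and skip connections, and nodes carry labels from a finite alphabet that may be chosen for the target. Error is the degree-weighted mean square over nodes, in the worst case over graphs and inputs.

For every bounded equicontinuous target, we prove that the optimal error of depth-$L$ BuNNs equals the minimax error of estimating a node's output from boundedly many features, sampled along a branching random walk of depth $L$. For smooth estimators, a corresponding identity holds for error relative to the norm of the input. It follows that one finite BuNN approximates all bounded Lipschitz averaging networks of a given shape, whatever their width, including higher-order networks and networks with separate parameters for every pair of nodes. In contrast, depth cannot be removed: for every $L\ge1$, some target is approximable at depth $L$ while depth $L-1$ does no better than predicting zero.

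## 1 Introduction

Bundle Neural Networks (Bamberger et al., 2025) propagate features with the heat kernel of a flat vector bundle. Their main theoretical guarantee is *compact uniform approximation*: given injective positional encodings, two layers approximate any continuous feature transformation on any finite set of graphs. The hidden dimension in that construction is at least the total number of nodes in the set.

A trained network, however, has one set of weights and is run on graphs of many sizes. The matching notion is *uniform approximation* (Rosenbluth et al., 2023; 2024), where one network must serve an infinite family. Bamberger et al. (Appendix C) argue that universality is too much to expect in this sense. This leaves the question of which transformations are within reach.

We answer it for mean-square error. Consider a statistician who must predict the output at a node $u$. She knows the graph and has unlimited computing power, but sees only a bounded number of input features. These are located by random walks that start at $u$ and may branch. We show that BuNNs are exactly as accurate as she is, and that each layer corresponds to one level of branching. The statistician may use a different rule for every tuple of sampled nodes. The network matches her with fixed weights and a number of label bits per node that does not depend on the graph.

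Our **contributions** are as follows:

- We prove an exact formula for the optimal uniform error of depth-$L$ BuNNs with finite labels, for all bounded equicontinuous targets and all families of connected graphs (Theorem 4.1). For graph-level targets and unrestricted depth, it holds in the supremum norm (Corollary 4.3).
- For smooth estimators, we prove a version for relative error, which stays informative on inputs supported on a tiny part of the graph (Theorem 4.2). It rests on a new regularity lemma for multilinear forms (Lemma B.2).
- We show that, for bounded Lipschitz averaging networks, unbounded width, pair-specific parameters and states on tuples of nodes add no approximation power in this setting (Corollary 5.1). Every additional layer does add power (Theorem 5.2).
- We locate two limits: what can cross a barbell (Proposition 5.3), and the failure of the node-level characterization in the supremum norm (Proposition 5.4).

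## 2 Background

**Graphs.** All graphs $\mathsf G=(\mathsf V,\mathsf E)$ are finite, undirected and connected, with at least two nodes. Let $\mu(v)=d_v/2|\mathsf E|$ and $\mathbf P=\mathbf D^{-1}\mathbf A$. The heat kernel is $\mathcal H_t=\exp(-t(\mathbf I-\mathbf P))$, with $\mathcal H_\infty(u,v)=\mu(v)$. For $t\in(0,\infty]$, it is a positive stochastic matrix that preserves $\mu$. For a signal $\mathbf X=(\mathbf x_v)$ we write
$$\|\mathbf X\|^2=\sum_v\mu(v)|\mathbf x_v|^2,\qquad \|\mathbf X\|_\infty=\max_v|\mathbf x_v|,$$
where $|\cdot|$ is the Euclidean norm. The heat kernel is a contraction in both norms.

**Feature transformations.** Fix a nonempty compact set $K\subseteq[-1,1]^c$ and a family $\mathcal G$ of graphs, with repetitions allowed. A feature transformation $F$ assigns to each $\mathsf G\in\mathcal G$ a map $F_{\mathsf G}:K^{\mathsf V}\to(\mathbb R^{c'})^{\mathsf V}$. We do not require equivariance, since encodings can break symmetry.

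We call $F$ *bounded* if $\|F_{\mathsf G}(\mathbf X)\|_\infty\le1$ always; any other uniform bound can be rescaled. We call it *equicontinuous* if for every $\eta>0$ there is a $\delta>0$ such that, on every graph of the family,
$$\|\mathbf X-\mathbf X'\|_\infty\le\delta\quad\Longrightarrow\quad\|F_{\mathsf G}(\mathbf X)-F_{\mathsf G}(\mathbf X')\|\le\eta .$$
This is automatic when $K$ is finite.

**Bundle Neural Networks.** Each node has a label $p_v\in\{1,\dots,R\}$ and a state $\mathbf s_v$, initially $\mathbf x_v$. A layer consists of finitely many heads. A head computes an encoding $\mathbf y_v=\psi(\mathbf s_v,p_v)$ and an orthogonal map $\mathbf O_v=\phi(\mathbf s_v,p_v)$. It then applies the bundle update and diffusion of Bamberger et al. (Section 3), with its own time $t$:
$$\mathbf z_u=\sum_v\mathcal H_t(u,v)\,\mathbf O_u^T\big(\mathbf W\mathbf O_v\mathbf y_v+\mathbf O_v\mathbf b\big).\tag{1}$$
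The outputs of the heads are appended to the state, which provides the skip connection. After $L$ layers the network returns $\gamma(\mathbf s_u,p_u)$. Here $\psi$ and $\gamma$ are MLPs with GELU activation, and $\phi$ is smooth.

The alphabet size $R$, the dimensions and all weights are the same for every graph. Diffusion times may either be constants or be chosen per graph. Our results hold under both conventions, because the proofs only copy times between networks and samplers.

**Labels and positional encodings.** On a finite set of graphs with injective positional encodings, an MLP can turn the encodings into any prescribed labels. Our model therefore describes the case in which only that MLP may grow with the set.

## 3 Samplers and averaging networks

We now introduce the statistical model, and then a broad class of networks to compare BuNNs with.

**Definition 3.1.** A *sampling tree* is a finite rooted tree $\mathcal T$ with root $0$ and a time $t_a\in(0,\infty]$ at each other vertex $a$. On a graph, it generates a random tuple $\mathbf v=(v_a)_{a\in\mathcal T}$. The root is drawn as $v_0\sim\mu$. Each other $v_a$ is drawn from $\mathcal H_{t_a}(v_{a'},\cdot)$, where $a'$ is the parent of $a$, using fresh randomness.

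An *estimator* is a family of functions $\Psi_{\mathsf G,\mathbf v}$ of the sampled features $\mathbf x_{\mathbf v}=(\mathbf x_{v_a})_a$. It is *regular* if these functions are $C^2$ on $([-1,1]^c)^{\mathcal T}$, vanish at the origin, and have first and second derivatives bounded uniformly in $\mathsf G$ and $\mathbf v$.

Every $v_a$ has law $\mu$. The tree is the same for all graphs, but the estimator may depend arbitrarily on the graph and on the identities of the sampled nodes.

**Definition 3.2.** An *averaging network* of order $k$ and depth $L$ keeps a state $\mathbf h^\ell_{\mathbf u}$ for every $\mathbf u\in\mathsf V^k$. The states lie in Euclidean spaces whose dimensions may depend on the graph. They are computed by
$$\mathbf h^0_{\mathbf u}=\iota_{\mathbf u}(\mathbf x_{u_1},\dots,\mathbf x_{u_k}),\qquad 
\mathbf h^{\ell+1}_{\mathbf u}=\gamma^\ell_{\mathbf u}(\mathbf h^\ell_{\mathbf u},\mathbf m^1_{\mathbf u},\dots,\mathbf m^J_{\mathbf u}),$$
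$$\mathbf m^j_{\mathbf u}=\sum_v\mathcal H_{t_{\ell,j}}(u_{i_{\ell,j}},v)\;\psi^{\ell,j}_{\mathbf u,v}\big(\mathbf h^\ell_{\mathbf u},\mathbf h^\ell_{\mathbf u[1\leftarrow v]},\dots,\mathbf h^\ell_{\mathbf u[k\leftarrow v]}\big),$$
where $\mathbf u[i\leftarrow v]$ is $\mathbf u$ with its $i$-th entry replaced by $v$. The output at $u$ is $\mathbf h^L_{(u,\dots,u)}\in\mathbb R^{c'}$.

The maps $\iota,\gamma,\psi$ are globally $\Lambda$-Lipschitz and otherwise depend arbitrarily on the graph and on their indices. The *shape* consists of $k,L,J,\Lambda$ and the indices $i_{\ell,j}$, which do not depend on the graph, together with the times. The network is *smooth* if its maps are $C^2$ with second derivatives bounded by $\Lambda$.

**Link to other architectures.** Every BuNN is a smooth averaging network of order one. Indeed, there are finitely many labels, and inputs in $[-1,1]^c$ produce states in a fixed bounded set, outside which the maps can be cut off.

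Since $\mathbf P\le e\,\mathcal H_1$ entrywise, a mean over neighbours can be absorbed into $\psi$. The class therefore contains the following models, provided their maps are uniformly Lipschitz:

- message passing with mean aggregation and arbitrary edge-dependent messages, including sheaf diffusion (Bodnar et al., 2022) with random-walk normalization;
- attention over neighbours with bounded logits and values;
- on regular or bounded-degree graphs, global attention with bounded logits and values and arbitrary bounded pair biases, and tuple networks in the style of Maron et al. (2019) with mean aggregation.

**Comparison with earlier work.** Böker et al. (2023) and Amran et al. (2026) prove size-independent approximation theorems through compact metrics on graph limits. Nerem et al. (2026) study size-uniform approximation of invariant functions by networks with random features. These works do not treat labels chosen for the target, which is the regime that injective encodings open up.

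The closest result is in property testing. Blais and Yoshida (2019) show that a property of Boolean functions is testable from constantly many uniform samples exactly when it is essentially determined by averages over constantly many parts of the domain. This corresponds to graph-level targets with $t=\infty$. We extend that principle to node-level outputs, continuous features and branching walks on arbitrary graphs, and obtain an equality of errors at each depth. Like them, we use a regularity lemma. Classical weak regularity (Frieze and Kannan, 1999; Trevisan et al., 2009) would suffice for absolute error, but it gives no control of relative error.

The easier direction, that networks can be estimated by sampling, follows Hamilton et al. (2017), Chen et al. (2018) and Sato et al. (2022).

## 4 Uniform expressivity

We compare two quantities. The first is the optimal error of a single network,
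$$\mathrm{Err}_L(F)=\inf_{N,\,p}\ \sup_{\mathsf G\in\mathcal G}\ \sup_{\mathbf X\in K^{\mathsf V}}\|F_{\mathsf G}(\mathbf X)-N_{\mathsf G,p}(\mathbf X)\|,$$
where $N$ ranges over BuNNs of depth at most $L$ and $p$ over labelings of the graphs in $\mathcal G$.

The second is the variance that sampling cannot remove,
$$\mathrm{Var}_L(F)=\inf_{\mathcal T}\ \sup_{\mathsf G\in\mathcal G}\ \sup_\rho\ \mathbb E\,\Big|F_{\mathsf G}(\mathbf X)_{v_0}-\mathbb E\big[F_{\mathsf G}(\mathbf X)_{v_0}\mid\mathbf v,\mathbf x_{\mathbf v}\big]\Big|^2 .$$
Here $\mathcal T$ ranges over sampling trees of depth at most $L$, and $\rho$ over finitely supported distributions on $K^{\mathsf V}$. The input $\mathbf X\sim\rho$ is independent of $\mathbf v$. We write $L=\infty$ for the infimum over all depths.

**Theorem 4.1.** *Let $\mathcal G$ be any family of connected graphs and let $0\le L\le\infty$. If $F$ is bounded and equicontinuous, then*
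$$\mathrm{Err}_L(F)^2=\mathrm{Var}_L(F).$$
*A bounded $F$ satisfies $\mathrm{Err}_L(F)=0$ if and only if it is equicontinuous and $\mathrm{Var}_L(F)=0$.*

The right-hand side involves no networks, widths or labels. To prove that a task is uniformly approximable, it suffices to give an estimator. To prove that it is not, it suffices to give input distributions that defeat every bounded sample. The theorem says that one of these methods always applies.

**Localized inputs.** An absolute mean-square bound says little about a signal supported on a few nodes of a large graph. The next result measures error against the size of the input.

**Theorem 4.2.** *Suppose that $0\in K$ and $F_{\mathsf G}(0)=0$ for all $\mathsf G\in\mathcal G$. For $0\le L\le\infty$, the following two numbers are equal:*

1. *the infimum of those $\varepsilon$ for which some BuNN $N$ of depth at most $L$ and some labeling $p$ satisfy, for all $\mathsf G$ and $\mathbf X$,*
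$$\|F_{\mathsf G}(\mathbf X)-N_{\mathsf G,p}(\mathbf X)\|\le\varepsilon\|\mathbf X\|;$$
2. *the infimum of those $\varepsilon$ for which some sampling tree of depth at most $L$ and some regular estimator satisfy, for all $\mathsf G$ and $\mathbf X$,*
$$\mathbb E\,|F_{\mathsf G}(\mathbf X)_{v_0}-\Psi_{\mathsf G,\mathbf v}(\mathbf x_{\mathbf v})|^2\le\varepsilon^2\|\mathbf X\|^2.$$

**Graph-level tasks.** When the target has one value per graph, there is no averaging over nodes in the error.

**Corollary 4.3.** *Let $F$ be bounded and equicontinuous, with $F_{\mathsf G}(\mathbf X)_u=f_{\mathsf G}(\mathbf X)$ for all $u$. Then, over BuNNs of any depth followed by mean pooling,*
$$\inf_{N,\,p}\ \sup_{\mathsf G,\mathbf X}\ \Big|f_{\mathsf G}(\mathbf X)-\sum_u\mu(u)N_{\mathsf G,p}(\mathbf X)_u\Big|=\sqrt{\mathrm{Var}_\infty(F)} .$$

## 5 Consequences for architectures

### 5.1 Width, order and depth.

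An averaging network may store unboundedly many parameters for every pair or tuple of nodes. A bounded number of bits per node can replace all of them.

**Corollary 5.1.** *Fix $K$, $c'$, a shape of depth $L$, and $\varepsilon>0$. There is one BuNN $N$ of depth at most $L$ with the following property. For every graph and every averaging network $M$ of that shape with outputs in the unit ball, some labeling $p$ gives*
$$\|M(\mathbf X)-N_{\mathsf G,p}(\mathbf X)\|\le\varepsilon\qquad\text{for all }\mathbf X\in K^{\mathsf V}.$$
*If $0\in K$ and we restrict to smooth $M$ with $M(0)=0$, the bound can be taken to be $\varepsilon\|\mathbf X\|$.*

Depth behaves differently. Two layers suffice on any finite set of graphs, but no fixed number suffices uniformly.

**Theorem 5.2.** *For every $L\ge1$ there are a family of regular graphs and a bounded equicontinuous $F$, with $K=[-1,1]$, such that*
$$\mathrm{Err}_L(F)=0\qquad\text{and}\qquad\mathrm{Err}_{L-1}(F)=1.$$
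*Every averaging network of depth at most $L-1$, of any order, also has worst-case error at least $1$.*

The zero predictor has error at most $1$, so depth $L-1$ gains nothing. This is not under-reaching, since every diffusion layer already connects all pairs of nodes.

### 5.2 Over-squashing and the choice of norm.

Bamberger et al. test over-squashing on barbells, which consist of two copies of the clique $K_n$ joined by an edge between corresponding nodes. Each node must output the mean feature of the opposite clique. Our characterization explains why this task is solvable, and shows that a similar one is not.

**Proposition 5.3.** *On the family of barbells with $K=[-1,1]$, the mean of the opposite clique has $\mathrm{Err}_1=0$. The task in which each node outputs the feature of its copy in the opposite clique has $\mathrm{Err}_\infty=1$.*

Finally, the mean square over nodes cannot be replaced by the maximum.

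**Proposition 5.4.** *There is a bounded linear $F$ on a family of cliques, with $K=[-1,1]$, such that:*

- *for every $q$, it can be estimated from $q$ samples with mean squared error at most $1/q$, at every root and for every input;*
- *every BuNN and every labeling satisfy $\sup_{\mathsf G,\mathbf X}\|F_{\mathsf G}(\mathbf X)-N_{\mathsf G,p}(\mathbf X)\|_\infty\ge1$.*

## 6 Conclusion

With finite labels and mean-square error, a single BuNN has exactly the power of bounded sampling along branching random walks. This reduces uniform expressivity to a question of statistical estimation, with matching methods for upper and lower bounds. Among Lipschitz averaging networks, labels can substitute for width, pair-specific parameters and higher-order states, but they cannot substitute for depth.

## References

- O. Amran, T. Gilat, R. Levie. A graphop analysis of graph neural networks on sparse graphs: generalization and universal approximation. arXiv:2602.08785, 2026.
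- J. Bamberger, F. Barbero, X. Dong, M. Bronstein. Bundle Neural Networks for message diffusion on graphs. *ICLR*, 2025. arXiv:2405.15540.
- E. Blais, Y. Yoshida. A characterization of constant-sample testable properties. *Random Structures & Algorithms*, 2019.
- C. Bodnar, F. Di Giovanni, B. Chamberlain, P. Liò, M. Bronstein. Neural sheaf diffusion. *NeurIPS*, 2022.
- J. Böker, R. Levie, N. Huang, S. Villar, C. Morris. Fine-grained expressivity of graph neural networks. *NeurIPS*, 2023.
- J. Chen, J. Zhu, L. Song. Stochastic training of graph convolutional networks with variance reduction. *ICML*, 2018.
- A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- W. Hamilton, R. Ying, J. Leskovec. Inductive representation learning on large graphs. *NeurIPS*, 2017.
- H. Maron, H. Ben-Hamu, H. Serviansky, Y. Lipman. Provably powerful graph networks. *NeurIPS*, 2019.
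- S. Mei, T. Misiakiewicz, A. Montanari, R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.
- R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
- A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 1999.
- E. Rosenbluth, J. Tönshoff, M. Grohe. Some might say all you need is sum. *IJCAI*, 2023.
- E. Rosenbluth, J. Tönshoff, M. Ritzert, B. Kisin, M. Grohe. Distinguished in uniform: self-attention vs. virtual nodes. *ICLR*, 2024.
- R. Sato, M. Yamada, H. Kashima. Constant time graph neural networks. *ACM TKDD*, 2022.
- M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.
- L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

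## A Limitations and future work

The labels depend on the target and the graph, and we prove only that they exist. They can encode any structural information, so our results concern how outputs depend on features. The network size is independent of the graph, but our proof gives no practical bound on it.

Our architecture has node-wise MLPs and skip connections, whereas the theorem of Bamberger et al. uses linear encoders and decoders and the supremum norm. Neither result contains the other. With label-reading MLPs available, our construction needs only trivial bundles. A node-level characterization in the supremum norm remains open.

## B Proofs

We use two classical results.

- **Approximation** (Pinkus, 1999, Theorem 4.1). One-hidden-layer networks with a $C^1$ non-polynomial activation approximate any $C^1$ function, together with its gradient, uniformly on compact sets.
- **Minimax** (Sion, 1958). For a continuous function on a product of compact convex subsets of Euclidean spaces, convex in the first variable and concave in the second, $\min\max=\max\min$.

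### B.1 From networks to samplers.

We replace each average by an empirical mean, using the network's values at the zero input as control variates.

**Lemma B.1.** *For every shape of depth $L$ there is a constant $C$ with the following property. For every $q$ there is a sampling tree of depth at most $L$ on which every averaging network $M$ of that shape has an estimator satisfying*
$$\mathbb E\,|M(\mathbf X)_{v_0}-\Psi_{\mathsf G,\mathbf v}(\mathbf x_{\mathbf v})|^2\le C\|\mathbf X\|^2/q .$$
*If $M$ is smooth and $M(0)=0$, the estimator is regular, with bounds depending only on the shape and $q$.*

*Proof.* Bars denote values at $\mathbf X=0$. Write $\mathbf h^\ell_{\mathbf u,v}$ for the list of $k+1$ states passed to $\psi_{\mathbf u,v}$.

**The estimator.** Set $\hat{\mathbf h}^0_{\mathbf u}=\mathbf h^0_{\mathbf u}$. To estimate $\mathbf h^{\ell+1}_{\mathbf u}$, draw for each $j$ independent nodes $w_1,\dots,w_q\sim\mathcal H_{t_{\ell,j}}(u_{i_{\ell,j}},\cdot)$. Recursively estimate $\mathbf h^\ell_{\mathbf u}$ and all states in the lists $\mathbf h^\ell_{\mathbf u,w_r}$, with fresh randomness for each call. Put
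$$\hat{\mathbf m}^j=\bar{\mathbf m}^j_{\mathbf u}+\frac1q\sum_{r=1}^q\Big[\psi^{\ell,j}_{\mathbf u,w_r}(\hat{\mathbf h}^\ell_{\mathbf u,w_r})-\psi^{\ell,j}_{\mathbf u,w_r}(\bar{\mathbf h}^\ell_{\mathbf u,w_r})\Big],\qquad
\hat{\mathbf h}^{\ell+1}_{\mathbf u}=\gamma^\ell_{\mathbf u}(\hat{\mathbf h}^\ell_{\mathbf u},\hat{\mathbf m}^1,\dots,\hat{\mathbf m}^J).$$
Start at level $L$ with $\mathbf u=(v_0,\dots,v_0)$. Record each draw as a child of the tree vertex from which it was drawn. Each level of recursion adds at most one level to the tree. The tree thus has depth at most $L$ and depends only on the shape and $q$. The result depends on $\mathbf X$ only through the sampled features.

**The error.** Let $S_\ell$ and $D_\ell$ be the suprema of
$$\mathbb E|\mathbf h^\ell_{\mathbf u}-\bar{\mathbf h}^\ell_{\mathbf u}|^2\qquad\text{and}\qquad\mathbb E|\hat{\mathbf h}^\ell_{\mathbf u}-\mathbf h^\ell_{\mathbf u}|^2$$
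over all random tuples $\mathbf u$ whose entries each have law $\mu$. If $\mathbf u$ is such a tuple, so is $\mathbf u[i\leftarrow w_r]$. Set $C_0=\Lambda^2(k+1)$. The Lipschitz bounds and Jensen's inequality give
$$S_0\le C_0\|\mathbf X\|^2,\qquad S_{\ell+1}\le\Lambda^2(1+JC_0)S_\ell .$$

Let $\tilde{\mathbf m}^j$ be $\hat{\mathbf m}^j$ computed with exact states in place of estimates. Given $\mathbf u$, it is a mean of $q$ independent terms with expectation $\mathbf m^j_{\mathbf u}$. Hence
$$\mathbb E|\tilde{\mathbf m}^j-\mathbf m^j_{\mathbf u}|^2\le C_0S_\ell/q,\qquad \mathbb E|\hat{\mathbf m}^j-\tilde{\mathbf m}^j|^2\le C_0D_\ell .$$
It follows that $D_0=0$ and
$$D_{\ell+1}\le\Lambda^2\big(D_\ell+2JC_0(D_\ell+S_\ell/q)\big).$$
Therefore $D_L\le C\|\mathbf X\|^2/q$. No constant depends on the dimension of the states.

**Regularity.** If all sampled features vanish, induction gives $\hat{\mathbf h}=\bar{\mathbf h}$, so the estimator returns $M(0)_{v_0}$. For smooth $M$, the chain rule bounds its first two derivatives in terms of the shape and $q$. ∎

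### B.2 A regularity lemma for multilinear forms.

The next lemma replaces a function of several nodes by boundedly many products of functions of single nodes. We obtain them by minimizing a penalized squared error. Testing an optimum against a perturbation of a random coordinate is an idea we take from the analysis of low-rank semidefinite programs by Mei et al. (2017).

**Lemma B.2.** *For every $r\ge2$ and $\eta\in(0,1]$ there are constants $Q$ and $B$ with the following property. Let $\mu$ be a positive probability distribution on a finite set $\mathsf V$. Let $(v_1,\dots,v_r)$ have any joint law with all marginals $\mu$, and let $\kappa:\mathsf V^r\to[-1,1]$. Then there are functions $b_{a,i}:\mathsf V\to[-B,B]$ such that*
$$s=\sum_{i=1}^Q\prod_{a=1}^rb_{a,i}(v_a)$$
*satisfies*
$$\Big|\mathbb E\Big[(\kappa-s)\prod_{a=1}^rf_a(v_a)\Big]\Big|\le\eta\,\|f_1\|\,\|h\|$$
*for all real functions $f_1,\dots,f_r,h$ on $\mathsf V$ with $|f_a|\le\min(1,h)$ for $a\ge2$.*

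*Proof.* Put $\lambda=(\eta/2r^3)^2$. The integer $Q$ is chosen below and depends only on $r$ and $\lambda$. Choose $b$ to minimize the continuous coercive function
$$\Phi(b)=\mathbb E\Big[(\kappa-s)^2+\lambda\sum_{a,i}|b_{a,i}(v_a)|^r\Big],$$
and write $e=\kappa-s$.

**Bounds at every node.** Fix $a$ and $u$, and multiply all the numbers $b_{a,i}(u)$, $1\le i\le Q$, by $1+\tau$. This multiplies $s$ by $1+\tau$ on the event $v_a=u$. The derivative of $\Phi$ at $\tau=0$ vanishes, so
$$\lambda r\sum_i|b_{a,i}(u)|^r=2\,\mathbb E[es\mid v_a=u].$$
Since $es\le(e+s)^2/4\le1/4$, we obtain
$$\sum_i|b_{a,i}(u)|^r\le1/\lambda.\tag{2}$$
We may therefore take $B=\lambda^{-1/r}$, and Hölder's inequality gives $|s|\le1/\lambda$. Moreover, $\mathbb E[es\mid v_a=u]\ge0$ and $\kappa^2=e^2+2es+s^2$, so
$$\mathbb E[e^2\mid v_a=u]\le1.\tag{3}$$

**Bounded test functions.** Let $g_a:\mathsf V\to[-1,1]$ have support $U_a$, and put $g=\prod_ag_a(v_a)$. We claim that
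$$|\mathbb E[eg]|\le\min\Big\{\min_a\mu(U_a),\ r^2\lambda\max_a\mu(U_a)\Big\}.\tag{4}$$
The first bound follows from (3).

For the second, fix $i$ and replace $b_{a,i}$ by $b_{a,i}+\lambda^{1/r}g_a$ for all $a$. Write $\beta_a=b_{a,i}(v_a)$ and $g_a=g_a(v_a)$. The integrand of $\Phi$ changes by
$$\Delta_i=\Big(e-\prod_a(\beta_a+\lambda^{1/r}g_a)+\prod_a\beta_a\Big)^2-e^2+\lambda\sum_a\big(|\beta_a+\lambda^{1/r}g_a|^r-|\beta_a|^r\big).$$
Let $\chi$ indicate the event that some $g_a\ne0$. If $\chi=0$, then $\Delta_i=0$.

Regard the displayed expression as a function of $\beta\in[-B,B]^r$, holding $e$ and the $g_a$ fixed. At $\beta=0$ it is at most $-2\lambda eg+(r+1)\lambda^2$. Since $|e|\le1+1/\lambda$, it is Lipschitz in $\beta$ with a constant $C_1$ depending only on $r$ and $\lambda$. Thus
$$\Delta_i\le-2\lambda eg+\chi\Big((r+1)\lambda^2+C_1\sum_a|b_{a,i}(v_a)|\Big).$$
By (2), the average over $i$ of the last sum is at most $r(\lambda Q)^{-1/r}$. Choose $Q$ so that $C_1r(\lambda Q)^{-1/r}\le\lambda^2$.

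Minimality gives $\mathbb E\Delta_i\ge0$ for every $i$. Averaging over $i$ yields
$$\mathbb E[eg]\le\frac{r+2}{2}\,\lambda\,\mathbb E\chi\le r^2\lambda\max_a\mu(U_a).$$
Changing the sign of $g_1$ completes the proof of (4).

**General test functions.** The claim is trivial if $f_1$ or $h$ vanishes. Otherwise, rescale $f_1$ so that $\|f_1\|=\|h\|$. Define
$$m(y)=\mu\{\max(|f_1|,h)>y\},\qquad\text{so that}\qquad\int_0^\infty y\,m(y)\,dy\le\|h\|^2 .$$
Expand each test function as
$$f_a=\int_0^\infty\operatorname{sgn}(f_a)\,\mathbf 1[|f_a|>y_a]\,dy_a .$$
Let $y$ and $y'$ be the smallest and largest of the thresholds $y_1,\dots,y_r$. By (4), these thresholds contribute at most $\min\{m(y'),r^2\lambda\,m(y)\}$.

The contribution is zero unless $y_a\le1$ for all $a\ge2$. In that case, every threshold except possibly the largest lies in $[0,1]$. There are fewer than $r^2$ choices for the positions of the smallest and largest. Integrating out the others, we get
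$$\Big|\mathbb E\Big[e\prod_af_a(v_a)\Big]\Big|\le r^2\iint_{0<y<y'}\min\{m(y'),r^2\lambda\,m(y)\}\,dy\,dy'.$$
Put $\theta=r\sqrt\lambda$. Use the first term of the minimum where $y<\theta y'$ and the second elsewhere. The right-hand side is then at most
$$r^2(\theta+r^2\lambda/\theta)\|h\|^2=2r^3\sqrt\lambda\,\|h\|^2=\eta\|h\|^2 .\qquad∎$$

### B.3 From samplers to networks.

We approximate the estimator by polynomials and separate their coefficients with Lemma B.2. The resulting products can be evaluated from the leaves of the tree to its root.

**Proposition B.3.** *Let $\Psi$ be a regular estimator on a sampling tree $\mathcal T$ of depth $L$, and define its mean by*
$$T_{\mathsf G}(\mathbf X)_u=\mathbb E[\Psi_{\mathsf G,\mathbf v}(\mathbf x_{\mathbf v})\mid v_0=u].$$
*For every $\varepsilon>0$ there are a BuNN $N$ of depth at most $L$, using only times from $\mathcal T$, and a labeling $p$ such that*
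$$\|T_{\mathsf G}(\mathbf X)-N_{\mathsf G,p}(\mathbf X)\|\le\varepsilon\|\mathbf X\|$$
*for all $\mathsf G\in\mathcal G$ and all $\mathbf X\in([-1,1]^c)^{\mathsf V}$.*

*Proof.* We make four approximations. The tolerance $\eta$ in each is chosen after the constants from the preceding ones are fixed, and small enough to contribute at most $\varepsilon\|\mathbf X\|/4$. No choice depends on the graph. We treat output coordinates separately.

**Reducing to monomials.** By the Arzelà–Ascoli theorem, the functions $\Psi_{\mathsf G,\mathbf v}$ form a totally bounded set in $C^1$ of the cube. Polynomials are dense in that space. Hence there is a finite list of polynomials without constant term such that the gradient of each $\Psi_{\mathsf G,\mathbf v}$ is uniformly within $\eta$ of the gradient of one of them.

The two functions then differ by at most $\eta|\mathbf x_{\mathbf v}|$. Since $\mathbb E|\mathbf x_{\mathbf v}|^2=|\mathcal T|\,\|\mathbf X\|^2$, this substitution changes $T$ by at most $\eta\sqrt{|\mathcal T|}\,\|\mathbf X\|$. What remains is a fixed finite linear combination of terms
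$$Z(\mathbf X)_u=\mathbb E\Big[\kappa_{\mathsf G}(\mathbf v)\prod_{a\in\mathcal T}\mathbf x_{v_a}^{\alpha_a}\ \Big|\ v_0=u\Big],\qquad|\kappa_{\mathsf G}|\le1,$$
where the multi-indices $\alpha_a$ are not all zero.

**Separating the coefficients.** Let $I=\{0\}\cup\{a:\alpha_a\neq0\}$. Replacing $\kappa_{\mathsf G}$ by its conditional expectation given $(v_a)_{a\in I}$ leaves $Z$ unchanged. If $I=\{0\}$, the coefficient is now a function of a single node.

Otherwise, apply Lemma B.2 to $(v_a)_{a\in I}$, listing the root first. Let $Z_s$ be the term with $\kappa_{\mathsf G}$ replaced by $s$. For any real function $z$ on $\mathsf V$, take
$$f_0(v)=z(v)\,\mathbf x_v^{\alpha_0},\qquad f_a(v)=\mathbf x_v^{\alpha_a}\ \ (a\in I\setminus\{0\}),\qquad h(v)=|\mathbf x_v| .$$
On the cube, $|f_0|\le|z|$, and $|f_a|\le\min(1,h)$ for $a\neq0$. The lemma gives
$$\Big|\sum_u\mu(u)z(u)(Z-Z_s)_u\Big|\le\eta\|z\|\,\|\mathbf X\|.$$
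Hence $\|Z-Z_s\|\le\eta\|\mathbf X\|$.

**Defining the labels.** Round the bounded functions $b_{a,i}$ to a finite grid, finely enough that $s$ changes by at most $\eta$ everywhere. Pick $a$ with $\alpha_a\ne0$. The change in $Z_s$ at $u$ is at most $\eta\,\mathbb E[|\mathbf x_{v_a}|\mid v_0=u]$, which has norm at most $\eta\|\mathbf X\|$.

Let $p_v$ encode the list of all rounded values at $v$, over all terms. The number of possible lists does not depend on the graph.

**Evaluating the products.** It remains to compute a fixed finite linear combination of terms
$$Y_u=\mathbb E\Big[\prod_{a\in I}b_a(v_a)\,\mathbf x_{v_a}^{\alpha_a}\ \Big|\ v_0=u\Big],$$
where $b_a(v)$ is determined by $p_v$. Prune $\mathcal T$ to $I$ and its ancestors, and set $b_a=1$ outside $I$. Every remaining leaf has $\alpha_a\ne0$. By the Markov property, $Y=Y^0$, where
$$Y^a_v=b_a(v)\,\mathbf x_v^{\alpha_a}\prod_{a'\text{ child of }a}\big(\mathcal H_{t_{a'}}Y^{a'}\big)_v .\tag{5}$$

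In layer $\ell$, use one head for each term and each remaining vertex $a$ at depth $L+1-\ell$. It has $\mathbf O_v=\mathbf I$, $\mathbf W=\mathbf I$, $\mathbf b=0$ and time $t_a$, and its encoder evaluates (5). The readout evaluates the linear combination of the $Y^0$. For each label, every one of these node-wise maps is a polynomial in the state that vanishes at the origin. All exact states lie in a fixed box and have norm at most $C\|\mathbf X\|$.

Finally, we replace the polynomials by MLPs. Interpolating over the finitely many labels makes each map a polynomial $g(\mathbf s,p)$. Approximate it in $C^1$, on the box enlarged by one, by an MLP $g_1$. Then
$$\tilde g(\mathbf s,p)=g_1(\mathbf s,p)-g_1(0,p)$$
is also an MLP, and $|\tilde g(\mathbf s,p)-g(\mathbf s,p)|\le\eta|\mathbf s|$ on the enlarged box.

The polynomials are Lipschitz there, and $\mathcal H_t$ contracts both norms. For small $\eta$, induction over layers in $\|\cdot\|_\infty$ shows that the perturbed states stay in the enlarged box. The same induction in $\|\cdot\|$ bounds the output error by $C'\eta\|\mathbf X\|$. ∎

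### B.4 Uniform expressivity: proofs of Section 4.

It suffices to prove the identities for finite $L$, since the case $L=\infty$ follows by taking infima.

*Proof of Theorem 4.1.*

**Lower bound.** Suppose an averaging network of depth at most $L$, for example a labelled BuNN, has error at most $\varepsilon$. Lemma B.1 and $\|\mathbf X\|^2\le c$ give an estimator of $F$ with root mean squared error at most $\varepsilon+\sqrt{Cc/q}$, on every graph and input.

The same bound holds under any distribution $\rho$, and conditional expectation minimizes squared error. Letting $q\to\infty$ gives
$$\mathrm{Var}_L(F)\le\varepsilon^2.\tag{6}$$

**An estimator on a finite net.** Let $\nu>\mathrm{Var}_L(F)$. Choose a tree $\mathcal T$ for which the supremum in the definition of $\mathrm{Var}_L(F)$ is at most $\nu$. Fix $\eta>0$, take $\delta$ from equicontinuity, and let $K'\subseteq K$ be a finite $\delta/2$-net.

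For each graph, consider estimators on $K'$ with values in the unit ball, and distributions $\rho$ on $(K')^{\mathsf V}$. Both sets are compact and convex. The expected squared error is convex in the estimator and linear in $\rho$. For fixed $\rho$, conditional expectation takes values in the unit ball and has error at most $\nu$. The minimax theorem therefore gives one estimator $\Psi$ with
$$\mathbb E|F_{\mathsf G}(\mathbf X)_{v_0}-\Psi_{\mathsf G,\mathbf v}(\mathbf x_{\mathbf v})|^2\le\nu\qquad\text{for all }\mathbf X\in(K')^{\mathsf V}.$$
By Jensen's inequality, its mean $T$ satisfies $\|F_{\mathsf G}(\mathbf X)-T_{\mathsf G}(\mathbf X)\|\le\sqrt\nu$ on those inputs.

**Smoothing the estimator.** Choose smooth nonnegative functions $\varphi_z$, for $z\in K'$, that sum to one on $K$ and vanish at distance more than $\delta$ from $z$. Define
$$\tilde\Psi_{\mathsf G,\mathbf v}(\xi)=\sum_{\mathbf z\in(K')^{\mathcal T}}\Psi_{\mathsf G,\mathbf v}(\mathbf z^*)\prod_{a\in\mathcal T}\varphi_{z_a}(\xi_a).$$
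Here $z^*_a=z_{a'}$, where $a'$ is the first tree vertex, in a fixed order, with $v_{a'}=v_a$. These functions are bounded in $C^2$ uniformly in $\mathsf G$ and $\mathbf v$.

Given $\mathbf X\in K^{\mathsf V}$, round each $\mathbf x_v$ independently to $z$ with probability $\varphi_z(\mathbf x_v)$, and call the result $\tilde{\mathbf X}$. Then $\tilde\Psi_{\mathsf G,\mathbf v}(\mathbf x_{\mathbf v})$ is the expectation of $\Psi_{\mathsf G,\mathbf v}(\tilde{\mathbf x}_{\mathbf v})$ over the rounding. The use of $\mathbf z^*$ ensures this when a node is sampled more than once.

The mean of $\tilde\Psi$ is thus $\tilde T(\mathbf X)=\mathbb E\,T(\tilde{\mathbf X})$. Since $\|\mathbf X-\tilde{\mathbf X}\|_\infty\le\delta$, we have
$$\|F_{\mathsf G}(\mathbf X)-\tilde T_{\mathsf G}(\mathbf X)\|\le\sqrt\nu+\eta .$$

**Building the network.** The estimator $\tilde\Psi-\tilde\Psi(0)$ is regular, so Proposition B.3 approximates its mean to within $\eta$. The mean of $\tilde\Psi(0)$ is a uniformly bounded function of the root alone. We round it, store it in the label and add it in the readout, at a further cost of $\eta$.

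Hence $\mathrm{Err}_L(F)\le\sqrt\nu+3\eta$. Together with (6), this proves the identity.

**The criterion.** Every BuNN is Lipschitz in $\|\cdot\|_\infty$, with a constant independent of the graph. Thus $\mathrm{Err}_L(F)=0$ forces equicontinuity, and the last statement follows from the identity. ∎

*Proof of Theorem 4.2.* Suppose a regular estimator has relative error $\varepsilon$. By Jensen's inequality, its mean is within $\varepsilon\|\mathbf X\|$ of $F$. Proposition B.3 then gives a BuNN with relative error $\varepsilon+\eta$, for any $\eta>0$.

Conversely, suppose a labelled BuNN $N$ has relative error $\varepsilon$. Taking $\mathbf X=0$ gives $N(0)=0$. As $N$ is a smooth averaging network, Lemma B.1 gives a regular estimator of $F$ with relative error $\varepsilon+\sqrt{C/q}$, for any $q$. ∎

*Proof of Corollary 4.3.* By Jensen's inequality, pooling does not increase the error. Conversely, a pooled network is a BuNN with one more layer, at $t=\infty$. Its readout is the identity on the pooled channels, which is an MLP because $\mathrm{GELU}(x)-\mathrm{GELU}(-x)=x$. Its output is constant over the nodes, so its error in $\|\cdot\|$ is the absolute error in the statement. The infimum therefore equals $\mathrm{Err}_\infty(F)$, and Theorem 4.1 applies. ∎

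### B.5 Consequences: proofs of Section 5.

*Proof of Corollary 5.1.* Let $\mathcal G$ contain one copy of $\mathsf G$ for every admissible pair $(\mathsf G,M)$, and let $F$ act on that copy as $M$. Induction over layers shows that $F$ is uniformly Lipschitz in $\|\cdot\|_\infty$. Lemma B.1 gives $\mathrm{Var}_L(F)=0$, so Theorem 4.1 provides the network.

In the smooth case, the estimators of Lemma B.1 are regular with common bounds, and we apply Theorem 4.2. ∎

For the depth hierarchy, we hide a bit so that recovering it requires comparing two other bits, each of which is hidden in the same way.

*Proof of Theorem 5.2.* For $m\ge2$, let $\mathsf G_m$ have node set $\{1,\dots,m\}^L$, with two nodes adjacent when they differ in exactly one coordinate. Let $\mathbf Q_j$ average over coordinate $j$. Define $F(\mathbf X)=Y^L$ by
$$Y^0=\mathbf X,\qquad Y^{\ell+1}=2(\mathbf Q_{L-\ell}Y^\ell)^2-1,$$
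with the square taken entrywise. All values lie in $[-1,1]$, and $Y^L$ is constant over the nodes.

**Depth $L$ suffices.** We have $\mathbf Q_j\le eL\,\mathcal H_1$ entrywise, and $y\mapsto2y^2-1$ is $4$-Lipschitz on $[-1,1]$. So $F$ is a bounded averaging network of depth $L$, with a shape independent of $m$. It is equicontinuous, and Corollary 5.1 gives $\mathrm{Err}_L(F)=0$.

**A hard distribution.** Assign a sign $z_\pi$ to each string $\pi$ over $\{1,\dots,m\}$ of length at most $L$. The sign $z_\varnothing$ is uniform. The signs of the $m$ one-letter extensions of $\pi$ are drawn, with fresh randomness, as follows:

- if $z_\pi=1$, they all equal one common uniform sign;
- if $z_\pi=-1$, they are independent uniform signs.

Set $x_v=z_v$. Note that any single extension has a uniform sign, whatever the value of $z_\pi$.

The value $Y^\ell_v$ depends only on the prefix $\pi$ of $v$ of length $L-\ell$. Put $\epsilon_\ell=\mathbb E|Y^\ell_v-z_\pi|$. Applied to the exact signs of the extensions, the map $2(\text{mean})^2-1$ returns $z_\pi$ with expected error at most $2/m$. Thus $\epsilon_0=0$ and $\epsilon_{\ell+1}\le4\epsilon_\ell+2/m$. As all values are bounded, $F(\mathbf X)_u-z_\varnothing\to0$ in mean square as $m\to\infty$.

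**The structure of a sample.** The $\mathbf Q_j$ are commuting projections, and
$$\mathbf I-\mathbf P=\frac{m}{L(m-1)}\sum_j(\mathbf I-\mathbf Q_j).$$
Therefore a step of $\mathcal H_t$ treats the coordinates independently, either keeping each one or redrawing it uniformly.

Fix a sampling tree $\mathcal T$ of depth at most $L-1$. Call the sample *good* if, in each coordinate, the root's value and all redrawn values are distinct. This fails with probability at most $L|\mathcal T|^2/m$, whatever the times. Condition on a good sample, including the record of which coordinates were redrawn.

**Claim.** Let $0\le j\le L-1$, and let $a\in\mathcal T$ have a subtree of height at most $L-1-j$. Let $U$ be a set of vertices in that subtree whose sampled nodes share a prefix $\pi$ of length $j$. Then the law of $(x_{v_b})_{b\in U}$ given $z_\pi$ does not depend on $z_\pi$.

We use downward induction on $j$. Split $U$ into groups according to the value $i$ of coordinate $j+1$. At most one group has the same value as $v_a$.

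For any other group, the value $i$ was drawn at a proper descendant $a'$ of $a$. By goodness, the whole group lies in the subtree of $a'$, which has height at most $L-2-j$. If $j=L-1$, no such group exists. Otherwise, the induction hypothesis shows that the law of the group's features does not depend on $z_{\pi i}$.

Given the signs of the extensions of $\pi$, the groups are independent of one another and of $z_\pi$. Their joint law thus depends on at most one of these signs. That sign is uniform given $z_\pi$, which proves the claim.

**Conclusion.** Apply the claim with $j=0$, $a=0$ and $U=\mathcal T$. On a good sample, the observed features are independent of $z_\varnothing$. Every estimator of $z_\varnothing$ therefore has mean squared error at least $1-L|\mathcal T|^2/m$.

Letting $m\to\infty$ gives $\mathrm{Var}_{L-1}(F)\ge1$. By (6), every averaging network of depth at most $L-1$ has error at least $1$. The zero network attains this value. ∎

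*Proof of Proposition 5.3.* On a barbell with cliques of size $n\ge2$, we have $\mu(v)\ge1/(3n)$. The mean of the opposite clique is computed by one averaging layer with $t=\infty$ and the $3$-Lipschitz messages
$$\psi_{u,v}(x_v)=\frac{\mathbf 1[v\text{ lies in the clique opposite to }u]}{n\mu(v)}\,x_v .$$
Corollary 5.1 gives $\mathrm{Err}_1=0$.

For the copying task, let the features be independent uniform signs, and fix any sampling tree $\mathcal T$. Suppose the root $u$ is not an endpoint of the bridge, which has probability $1-O(1/n)$. The law of each $v_a$ given $v_0=u$ is invariant under permutations of the $n-1$ non-bridge nodes of the opposite clique. Hence the sample contains the copy of $u$ with probability at most $|\mathcal T|/(n-1)$.

When it does not, the conditional variance of the target is $1$. Thus $\mathrm{Var}_\infty=1$, and Theorem 4.1 gives $\mathrm{Err}_\infty=1$. ∎

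*Proof of Proposition 5.4.* For $n\ge2$ a power of two, let $(w_{uv})$ be an $n\times n$ Hadamard matrix. On the clique $K_n$, define
$$F(\mathbf X)_u=\frac1n\sum_vw_{uv}x_v .$$
Averaging $w_{uv}x_v$ over $q$ nodes drawn with $t=\infty$ gives an unbiased estimate with variance at most $1/q$, at every root.

Now fix a BuNN and a labeling, with label classes $U_1,\dots,U_R$. By orthogonality,
$$\sum_u\sum_{i=1}^R\Big(\frac1n\sum_{v\in U_i}w_{uv}\Big)^2=1 .$$
Choose $u$ for which the sum over $i$ is at most $1/n$. Let $\mathbf X$ be row $u$ of the matrix. Obtain $\mathbf X'$ by negating every entry except the one at $u$. The empirical distributions of the pairs $(p_v,x_v)$ and $(p_v,x'_v)$ then differ by $O(\sqrt{R/n})$ in $\ell_1$.

On a clique, $\mathcal H_t$ is a convex combination of the identity and the global mean. By induction over layers, the output at a node is a function of its own label and feature and of this empirical distribution. It is Lipschitz in the distribution, with a constant independent of $n$ and of the times. Hence $N(\mathbf X)_u-N(\mathbf X')_u\to0$ as $n\to\infty$.

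However, $F(\mathbf X)_u=1$ and $F(\mathbf X')_u=-1+2/n$. The error at $u$ is therefore at least $1-o(1)$ on one of the two inputs. ∎
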